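\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Bs}{{\boldsymbol{s}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tr}{Tr}

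\begin{document}
\title{Anisotropic smoothness without fixed axes:\\ approximation and learning by deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks of width $W$ and depth $L$ approximate functions with smoothness $s_1\le\dots\le s_d$ along the coordinate axes at the rate $(WL)^{-2\tilde s}$, where $1/\tilde s=\sum_j1/s_j$. We ask whether this rate survives when each point of the data domain has its own orthonormal axes, with no relation between the axes at different points. If $s_2=\dots=s_d$, and hence always in the plane, it does: the error is $O((WL)^{-2\tilde s+\eta})$ for every $\eta>0$, and least squares over networks attains the minimax exponent. If $s_3<s_d$, it does not: on suitable data domains, both network approximation and every regression estimator lose a power. Rotation of the axes can at most double the exponent of the metric entropy, and the factor two cannot be lowered. The case of exactly two rough directions remains open.
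\end{abstract}

\section{Introduction}

A common explanation for the performance of deep networks in high dimension is that they exploit structure in the target without being told what that structure is. Approximation theory makes this quantitative. For functions of smoothness $s$ on $[0,1]^d$, the class $\NN(W,L)$ of ReLU networks of width $W$ and depth $L$ achieves the error $(WL)^{-2s/d}$ \cite{Yar,Lu,Sie,Yang}. Nagler \cite{Nag} recently sharpened this to $(W^2L^2\log W)^{-s/d}$ for H\"older balls. These rates deteriorate as $d$ grows, and anisotropy is one remedy. If the target has smoothness $s_j$ along the $j$-th axis, then $s/d$ is replaced by the mean smoothness
\[
\tilde s=(1/s_1+\dots+1/s_d)^{-1}.
\]
Suzuki and Nitanda \cite{SN} proved this for sparse networks. Yang and Fan \cite{YF} obtained the rate $(WL)^{-2\tilde s}$ for fully connected networks and showed that it is optimal up to logarithms.

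These theorems tie the smoothness to one system of axes. A global affine change of variables costs nothing. A nonlinear change is covered by the composition models of \cite{SN,YF}, at a price that depends on its own smoothness. Other spatially adaptive theories use dyadic cubes \cite{LCL}, axis-parallel pieces \cite{JR}, or covers by ellipsoids in which intersecting ellipsoids of similar volume must have similar shape \cite{DDP}. Networks, however, have no preferred directions. This suggests a question that does not seem to have been studied:
\begin{quote}
\emph{Does the exponent $\tilde s$ survive if every point has its own axes, and nothing is assumed about how they vary?}
\end{quote}
There are two reasons for doubt. An arbitrary field of axes may carry more information than the network can store. Moreover, one cannot in general cover the domain by a small selection of the local windows on which the target is nearly polynomial. Indeed, Pohoata \cite{Poh} found $\delta^{-3/2+o(1)}$ points in the unit square, each with a strip of width $\delta$ around it that contains none of the others. With parallel strips there could be only $O(\delta^{-1})$ such points.

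We show that the answer depends on the number of \emph{rough directions}, meaning the indices $j$ with $s_j<\max_is_i$. Smoothness is required at the points of an arbitrary data domain $E\subseteq[0,1]^d$, and the error is measured on $E$. Our main results are the following.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item With one rough direction, rotation does not change the exponent (Corollary \ref{cor:rate}). This covers every smoothness vector in the plane. It follows from Theorem \ref{thm:oracle}, which holds for every bounded function: a single network with $W^2L^2\asymp N^{1+\eta}$ competes, at all points simultaneously, with the best local polynomial fit on a thickened disc of volume $1/N$ and arbitrary orientation and thickness.
\item With three or more rough directions, the exponent is strictly worse on suitable domains (Theorem \ref{thm:lower}). In high dimension, almost all the benefit of a single smooth direction can be lost.
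\item For every smoothness vector, rotation at most doubles the entropy exponent (Theorem \ref{thm:entropy}). No factor smaller than two works for all smoothness vectors.
\end{enumerate}
Each statement has a counterpart in regression. We do not settle the case of exactly two rough directions, which includes the remaining cases in dimension three.

Section \ref{sec:classes} defines the function classes. Sections \ref{sec:app} and \ref{sec:reg} state the approximation and regression results, and Sections \ref{sec:proofs} and \ref{sec:regproofs} prove them.

We write $[i:j]=\{i,\dots,j\}$, and $B(x,r)$ is the closed Euclidean ball. Logarithms are to base two. Positive constants $C,c$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on fixed parameters such as $d,k,\Bs,\eta,A$. They never depend on the target, the set $E$, the network size or the sample size.

\section{Anisotropic smoothness with varying axes}\label{sec:classes}

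Fix integers $d\ge2$ and $k\ge0$, and let $\cP_k$ be the space of polynomials of total degree at most $k$ on $\R^d$. For $f:\R^d\to[-1,1]$ and a bounded set $T$, put
\[
\osc(f,T):=\min_{P\in\cP_k}\sup_{y\in T}|f(y)-P(y)|\le1.
\]
Smoothness vectors $\Bs$ are ordered so that $0<s_1\le\dots\le s_d$. Whenever one is given, we take $k\ge\sum_j\lfloor s_j\rfloor$. An \emph{$(\Bs,\epsilon)$-box at $x$} is a set
\[
\{y:|\langle y-x,\nu_j\rangle|\le\epsilon^{1/s_j}\text{ for all }j\},
\]
where $\nu_1,\dots,\nu_d$ is any orthonormal basis.

\begin{definition}
For $E\subseteq[0,1]^d$, the class $\cR^\Bs(E)$ consists of the Borel functions $f:\R^d\to[-1,1]$ such that, for every $x\in E$ and $\epsilon\in(0,1]$, some $(\Bs,\epsilon)$-box $T$ at $x$ satisfies $\osc(f,T)\le\epsilon$.
\end{definition}

\begin{remark}
(1) By Whitney's inequality \cite[Lemma 5.8]{YF}, the class $\cR^\Bs([0,1]^d)$ contains a ball of the anisotropic Besov space $\cB^\Bs_{\infty,\infty}(\R^d)$.

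(2) The set $E$ models the support of the data. With fixed axes it plays no role. Cut the cube into rectangles with sides $\epsilon^{1/s_j}$. Each rectangle that meets $E$ lies in one of the boxes, so $O(\epsilon^{-1/\tilde s})$ polynomial pieces give error $\epsilon$ on $E$.

(3) Let $f$ be the distance to a closed convex set in the plane, and suppose that $f\ge2$ on $[0,1]^2$. For $x\in[0,1]^2$, $\nu=\nabla f(x)$ and $|a|\le1$,
\[
0\le f(x+a\nu+b\nu^\perp)-f(x)-a\le b^2/2.
\]
After scaling and truncation, $f$ therefore lies in $\cR^{(2,t)}([0,1]^2)$ for every $t\ge2$. Its mean smoothness is arbitrarily close to $2$, although in general $f$ is only $C^{1,1}$ and its axes are only Lipschitz.
\end{remark}

For one rough direction it is convenient to use windows that do not refer to $\Bs$. For $0<\delta\le\lambda\le1$, a \emph{$(\delta,\lambda)$-plate at $x$} is a set $\{y\in B(x,\lambda):|\langle y-x,\nu\rangle|\le\delta\}$ with $|\nu|=1$. Define
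\[
e_N(f,x):=\inf\left\{\osc(f,T):T\text{ is a $(\delta,\lambda)$-plate at $x$ with }\delta\lambda^{d-1}\ge1/N\right\}.
\]

\section{Approximation by deep neural networks}\label{sec:app}

Let $\sigma(t)=\max\{t,0\}$ act componentwise. The class $\NN(W,L)$ consists of the maps $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$, where the $A_i$ are affine and each of the $L$ hidden layers has at most $W$ units. The weights are unrestricted.

\subsection{One rough direction}

Our main theorem makes no smoothness assumption.

\begin{theorem}\label{thm:oracle}
Let $\eta,A>0$. There is $C=C(d,k,\eta,A)$ with the following property. If $N\ge2$, $W,L\ge C$ and $W^2L^2\ge CN^{1+\eta}$, then for every $f:\R^d\to[-1,1]$ there is $g\in\NN(W,L)$ such that
\[
|f(x)-g(x)|\le C\left(e_N(f,x)+N^{-A}\right)\qquad\text{for all }x\in[0,1]^d.
\]
\end{theorem}

If $s_2=\dots=s_d$, an $(\Bs,\epsilon)$-box contains an $(\epsilon^{1/s_1},\epsilon^{1/s_2})$-plate with the same center. Thus $e_N(f,x)\le N^{-\tilde s}$ for $f\in\cR^\Bs(E)$ and $x\in E$, which gives the following rate.

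\begin{corollary}\label{cor:rate}
Suppose that $s_2=\dots=s_d$, and let $\eta>0$. For all sufficiently large $W$ and $L$ and every $E\subseteq[0,1]^d$,
\[
\sup_{f\in\cR^\Bs(E)}\ \inf_{g\in\NN(W,L)}\ \sup_{x\in E}|f(x)-g(x)|\le C(WL)^{-2\tilde s+\eta}.
\]
\end{corollary}

The exponent $2\tilde s$ is optimal for $E=[0,1]^d$, since the sums of bump functions in the proof of \cite[Theorem 3.2]{YF} already force an error of order $(W^2L^2\log(WL))^{-\tilde s}$. Either the width or the depth may be held fixed. Theorem \ref{thm:oracle} also allows $s_1$ and $s_2$ to depend arbitrarily on $x$, provided that $k$ is fixed and $1/s_1(x)+(d-1)/s_2(x)\le1/\tilde s$.

Table \ref{tab} compares the corollary with earlier results. For fixed axes, \cite{YF} remains sharper: it has no loss $\eta$ and treats general integrability.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}\toprule
&\textbf{error}&\textbf{axes}&\textbf{smoothness}\\\midrule
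Nagler \cite{Nag}&$(W^2L^2\log W)^{-\tilde s}$&irrelevant&$s_1=\dots=s_d$\\
Suzuki and Nitanda \cite{SN}&$S^{-\tilde s}$&one affine frame&any $\Bs$\\
Yang and Fan \cite{YF}&$(WL)^{-2\tilde s}$&coordinate axes&any $\Bs$\\
Corollary \ref{cor:rate}&$(WL)^{-2\tilde s+\eta}$&arbitrary at each point&$s_2=\dots=s_d$\\\bottomrule
\end{tabular}
\caption{Upper bounds for uniform approximation. Here $S$ counts nonzero parameters.}\label{tab}
\end{table}

\subsection{Several rough directions}

For a general smoothness vector, define $s^\sharp$ by
\begin{equation}\label{eq:sharp}
\frac1{s^\sharp}:=\frac1{\tilde s}+\max_{p,q}\ \frac{q(p-q-1)}{p-q+1}\left(\frac1{s_p}-\frac1{s_{p+1}}\right),
\end{equation}
where $p\in[1:d-1]$ and $q\in[0:\min\{p-1,d-p\}]$. Then $s^\sharp<\tilde s$ exactly when $d\ge4$ and $s_3<s_d$.

\begin{theorem}\label{thm:lower}
For every $\Bs$ and $\eta>0$ there is $c>0$ such that, whenever $WL\ge2$, there are a finite set $E\subset[0,1]^d$ and $f\in\cR^\Bs(E)$ with
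\[
\inf_{g\in\NN(W,L)}\ \max_{x\in E}|f(x)-g(x)|\ge c(WL)^{-2s^\sharp-\eta}.
\]
\end{theorem}

In particular, for $d\ge4$, plates cannot be replaced by arbitrary boxes in Theorem \ref{thm:oracle}. As an example, take $\Bs=(s,\dots,s,t)$ with $s<t$ and $d\ge4$. Then
\[
\frac1{\tilde s}=\frac ds-\left(\frac1s-\frac1t\right),\qquad \frac1{s^\sharp}=\frac ds-\frac2{d-1}\left(\frac1s-\frac1t\right).
\]
So in the worst case at most a fraction $2/(d-1)$ of the gain from the smooth direction survives.

The information in the class nevertheless stays controlled by $\tilde s$. Let $\mathcal N(\epsilon,E)$ be the $\epsilon$-covering number of $\cR^\Bs(E)$ in the supremum norm on $E$, and put
\[
\frac1{s^\flat}:=\sum_{j=1}^d\frac1{s_{\lceil j/2\rceil}}\le\frac2{\tilde s}.
\]

\begin{theorem}\label{thm:entropy}
For every $\Bs$ and $\eta>0$, and all sufficiently small $\epsilon$,
\[
\epsilon^{-1/s^\sharp+\eta}\lesssim\sup_{E\subseteq[0,1]^d}\log\mathcal N(\epsilon,E)\lesssim\epsilon^{-1/s^\flat}\log^2(1/\epsilon).
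\]
\end{theorem}

To see that the factor two is best possible, let $\Bs$ have $p$ entries equal to $1$ and $p$ entries equal to $p$. Then $1/\tilde s=p+1$ and $1/s^\flat=2p$. Taking $q=p-\lceil\sqrt p\rceil$ in \eqref{eq:sharp} gives $1/s^\sharp\ge2p-O(\sqrt p)$.

We do not know the exact exponent when $s_2<s_d$, or whether networks always attain $s^\flat$. Our lower bound uses the freedom to choose $E$, and we do not know whether a loss occurs for $E=[0,1]^d$.

\section{Nonparametric regression}\label{sec:reg}

Let $(X_i,Y_i)_{i=1}^n$, $n\ge2$, be independent copies of $(X,Y)$. The law $\mu$ of $X$ has support $E\subseteq[0,1]^d$ and is otherwise arbitrary. We assume that $\mathbb E\exp(c_0Y^2)\le C_0$ for fixed constants $c_0,C_0>0$, and we wish to estimate $f(x)=\mathbb E[Y\mid X=x]$. Given a class $\cH$, let $\widehat f_n$ be a minimizer of $\sum_i(h(X_i)-Y_i)^2$ over $h\in\cH$, truncated afterwards to $[-\log n,\log n]$. As usual, a measurable minimizer is assumed to exist.

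\begin{theorem}\label{thm:ls}
Suppose that $s_2=\dots=s_d$ and $f\in\cR^\Bs(E)$, and let $\eta>0$. Take $\cH=\NN(W_n,L_n)$, where $W_n$ and $L_n$ exceed a sufficiently large constant and $W_nL_n\asymp n^{1/(4\tilde s+2)}$. Then
\[
\mathbb E\|\widehat f_n-f\|_{L^2(\mu)}^2\le Cn^{-\frac{2\tilde s}{2\tilde s+1}+\eta}.
\]
\end{theorem}

The estimator is given neither the axes nor $E$. For lower bounds, suppose that $Y-f(X)$ is standard normal and independent of $X$, and consider
\[
\mathfrak M_n:=\sup_\mu\ \inf_{\widehat f}\ \sup_{f\in\cR^\Bs(\operatorname{supp}\mu)}\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2.
\]
The infimum runs over all estimators, which may depend on $\mu$.

\begin{theorem}\label{thm:minimax}
For every $\Bs$ and $\eta>0$, and all sufficiently large $n$,
\[
n^{-\frac{2s^\sharp}{2s^\sharp+1}-\eta}\lesssim\mathfrak M_n\lesssim n^{-\frac{2s^\flat}{2s^\flat+1}}\log^4n.
\]
\end{theorem}

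Thus the exponent in Theorem \ref{thm:ls} is minimax optimal. With three or more rough directions, no estimator attains the exponent that \cite[Theorem 4.1]{YF} guarantees for every design when the axes are fixed.

\section{Proofs of approximation results}\label{sec:proofs}

The proof of Theorem \ref{thm:oracle} rests on a dichotomy. Consider hyperplanes through a region, on each of which $f$ is nearly polynomial. If enough of them are in general position, then $f$ is close to a single polynomial at every point of the region that has such a hyperplane. Otherwise the hyperplanes lie near a bounded number of one-parameter families, and the region can be subdivided almost as cheaply as if they were parallel. Iteration produces decision trees with $N^{1+\eta}$ nodes, which networks can evaluate efficiently. The dichotomy is modeled on the broad--narrow method of Bourgain and Guth \cite{BG}.

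\subsection{Preliminary constructions of neural networks}

We use three known facts. They are taken from \cite[Proposition 5.1, Corollary 5.2, Proposition 5.3 and Lemma 5.6]{YF}, and the last two are due to Yang \cite{Yang}.
\begin{enumerate}[label=\textnormal{(N\arabic*)}]
\item Composition of networks adds depths, and concatenation adds widths. A sum of $\alpha\beta$ maps $\R^a\to\R^b$ from $\NN(W,L)$ lies in $\NN(\alpha W+2a+2b,\beta L)$.
\item For integers $\ell,L\ge1$ and $\theta\in(0,1)$, some $\phi\in\NN(2\cdot2^{\lceil\ell/L\rceil},L)$ equals $i$ on $[i,i+1-\theta)$ for every $i\in[0:2^\ell-1]$.
\item For every $L\ge1$, each map $[1:S]\to\{0,1\}$ is realized in $\NN(22\lceil\sqrt S/L\rceil+10,12L)$.
\end{enumerate}

Fix $N\ge2$, and call an integer \emph{short} if its absolute value is at most $N^{O(1)}$. A map with bounded input and output dimensions has \emph{cost} $O(m)$, where $m\ge1$, if the following holds for some constant $C$: whenever $WL\ge m$, the map agrees on its domain with a member of $\NN(CW,CL)$. Two operations of cost $O(1)$ will be used freely. For integers $u,v$, a bit $\beta$ and $z\in[0,B]$, they are
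\[
\one[u\ge v]=\sigma(u-v+1)-\sigma(u-v),\qquad \beta z=\sigma(z-B+B\beta).
\]
Signed quantities are handled by shifting.

\begin{lemma}\label{lem:cost}
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Boundedly many compositions and concatenations preserve cost $O(m)$. A sum of $J$ maps of cost $O(m)$ has cost $O(Jm)$.
\item The minimum or maximum of $J$ maps of cost $O(m)$ with short integer values has cost $O(J^2m)$.
\item If $\ell=O(\log N)$, the rounding operation in \textnormal{(N2)} has cost $O(\sqrt N)$.
\item A map from $[1:S]$ to short integers has cost $O(\sqrt S\log N)$. The product of two short integers has cost $O(\sqrt N\log N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from (N1). For the sum, let $WL\ge Jm$. If $W\ge J$, realize each term in $\NN(C\lceil W/J\rceil,CL)$ and use (N1) with $(\alpha,\beta)=(J,1)$. If $W<J$, realize each term in $\NN(C,C\lceil m\rceil)$ and take $(\alpha,\beta)=(W,\lceil J/W\rceil)$. In both cases the width is $O(W)$ and the depth is $O(L)$.

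Part (2) follows from
\[
\min_iy_i=\sum_iy_i\,\one\Big[\sum_{j<i}\one[y_j\le y_i]+\sum_{j>i}\one[y_j<y_i]=0\Big].
\]
For (3), if $WL\ge\sqrt N$, then $\ell\le C\log(WL)$. Apply (N2) with depth $CL$, and note that $2^{\ell/(CL)}\le(WL)^{1/L}\le2W$.

For (4), apply (N3) to each of the $O(\log N)$ binary digits of the values. To multiply nonnegative integers $u,v<2^\ell$, take $\theta<2^{-\ell}$ in (N2). The digits of $u$ are then $\beta_i=\phi(u/2^i)-2\phi(u/2^{i+1})$, and $uv=\sum_{i<\ell}2^i\beta_iv$.
\end{proof}

\subsection{Approximation of piecewise polynomials}

By a \emph{tree} we mean a finite binary decision tree of the following kind. Each internal node carries an affine function and sends $x$ to one child or the other according to whether that function is nonnegative at $x$. Each leaf either carries a polynomial in $\cP_k$ or is empty. A tree defines a function $\tau$, whose domain consists of the points that reach a nonempty leaf. Its size is its number of nodes.

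\begin{lemma}\label{lem:tree}
Let $M$ and $S\ge N$ be short positive integers, and let $G=\{0,1/M,\dots,1\}^d$. Let $\tau$ be a tree with no empty leaves, of size at most $S$ and depth $O(\log N)$, with $|\tau|=O(1)$ on $G$. Then there is a map $\widehat\tau$ on $G$ of cost $O(N^\eta\sqrt S\log^2N)$ with $|\widehat\tau-\tau|\le N^{-A}$. Moreover, $Q\widehat\tau$ takes short integer values for a short positive integer $Q$ that does not depend on $\tau$.
\end{lemma}

\begin{proof}
We first make all coefficients short, working with the integer vector $z=Mx$. For a given test, consider the affine functions of $z$ that are at least $0$ at the grid points that pass it and at most $-1$ at the others. They form a nonempty polyhedron defined by short integers. Applying Cramer's rule to a minimal face and clearing denominators gives such a function with short integer coefficients. It defines the same test on $G$.

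At a leaf with polynomial $P$, consider the system $\sum_\gamma a_\gamma x^\gamma=P(x)$, where $x$ runs over the grid points that reach the leaf. It is solvable, its matrix has entries in $M^{-k}\mathbb Z\cap[0,1]$, and its right side is bounded. Cramer's rule for a maximal nonsingular submatrix gives a solution of size $N^{O(1)}$. Round this solution to multiples of $1/Q_0$, where $Q_0=\lceil N^A\rceil\dim\cP_k$. This defines $\widehat\tau$. With $Q=Q_0M^k$, the function $Q\widehat\tau$ is given on each leaf by a polynomial in $z$ with short integer coefficients.

Number the nodes by elements of $[1:S]$. Give each leaf the zero test and let it be both of its own children. By Lemma \ref{lem:cost}(4), the outcome $t(v,z)\in\{0,1\}$ of the test at node $v$ has cost $O(\sqrt S\log N)$. For a fixed binary word $\omega$, the same holds for the map $v\mapsto v\omega$ that follows $\omega$ from $v$. Put $h=\lceil\eta\log N\rceil$. The node that $z$ reaches from $v$ in $h$ steps is
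\[
\sum_{\omega\in\{0,1\}^h}(v\omega)\,\one\Big[\sum_{i=1}^h|t(v\omega_1\cdots\omega_{i-1},z)-\omega_i|=0\Big],
\]
because exactly one word matches. This map has cost $O(2^hh\sqrt S\log N)$. Boundedly many applications of it lead from the root to the leaf. We then look up the coefficients and evaluate the polynomial by Lemma \ref{lem:cost}(4).
\end{proof}

\subsection{Approximation by piecewise polynomials}

Write $y=(y',y_d)$ with $y'\in\R^{d-1}$. For an affine function $a$ on $\R^{d-1}$, let $H_a$ be its graph, and put $\|a\|_\Omega=\sup_\Omega|a|$. A \emph{cell} is a triple $(\Omega,a,w)$, where $\Omega\subset\R^{d-1}$ is bounded, open and convex, $a$ is affine, and $w>0$. Its \emph{region} is
\[
Z=\{y:y'\in\Omega,\ |y_d-a(y')|\le w\}.
\]
A finite sequence $a_1,a_2,\dots$ of affine functions is \emph{$\kappa$-independent on $\Omega$} if each $a_l$ has $\|\cdot\|_\Omega$-distance at least $\kappa$ from all the lines
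\begin{equation}\label{eq:lines}
a_i+\R\cdot1\quad(i<l),\qquad a_i+\R(a_j-a_i)\quad(i<j<l).
\end{equation}
In this subsection $m=2k+2$. The next lemma treats hyperplanes in general position. Its algebraic core, the gluing of polynomials that agree on intersections, is classical and is also used in low-degree testing \cite{RS}.

\begin{lemma}\label{lem:glue}
For every $\kappa>0$ there are $R$ and $C$, depending only on $\kappa,d,k$, with the following property. Let $(\Omega,a,w)$ be a cell with nonempty region $Z$, and put $Z^*=\{y:\dist(y,Z)\le R\diam Z\}$. Suppose that $a_1,\dots,a_m$ are $\kappa w$-independent on $\Omega$, and that
\[
\|a_i-a\|_\Omega\le w,\qquad\osc(f,H_{a_i}\cap Z^*)\le\epsilon\qquad(i\in[1:m]).
\]
Then there is $P\in\cP_k$ such that, for every $x\in Z$ and every hyperplane $H$ through $x$,
\[
|f(x)-P(x)|\le C\left(\epsilon+\osc(f,H\cap Z^*)\right).
\]
\end{lemma}

\begin{proof}
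Let $U$ be the open unit ball of $\R^{d-1}$. By John's theorem, an affine change of $y'$ gives $U\subseteq\Omega\subseteq dU$. Also replace $y_d$ by $(y_d-a(y'))/w$. Then $Z$ contains the open unit ball of $\R^d$ and lies in $B(0,d+1)$. The set $Z^*$ contains $z_0+R(z-z_0)$ for all $z_0,z\in Z$, and this property is affine invariant. Hence its image contains every $y$ with $|y|<R$.

In the new coordinates $\|a_i\|_U\le1$. Since $\|\cdot\|_\Omega\le d\|\cdot\|_U$, the $a_i$ are $(\kappa/d)$-independent on $U$. The tuples with these two properties form a compact set $\cG$. For each of them, the hyperplanes $H_i=H_{a_i}$ are pairwise nonparallel, and no three contain a common flat of codimension two.

\emph{Step 1: gluing.} Put $R_0=2d/\kappa+1$. Each hyperplane $\{a_i=a_j\}$ of $\R^{d-1}$ passes within $R_0-1$ of the origin. For a tuple $p=(p_1,\dots,p_m)$ of polynomials of degree at most $k$ on $\R^{d-1}$, define the seminorm
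\[
D(p)=\max_{i<j}\ \max\{|p_i(y')-p_j(y')|:a_i(y')=a_j(y'),\ |y'|\le R_0\}.
\]
It is jointly continuous in $p$ and $(a_i)\in\cG$. We claim that its kernel is
\[
\mathcal V=\big\{\big(P(\cdot,a_i(\cdot))\big)_{i=1}^m:P\in\cP_k\big\}.
\]
Clearly $D$ vanishes on $\mathcal V$. Conversely, let $D(p)=0$, and suppose that $P\in\cP_k$ restricts to $p_i$ for all $i<l$. Then $p_l-P(\cdot,a_l(\cdot))$ vanishes on the distinct hyperplanes $\{a_l=a_i\}$, $i<l$. It therefore equals $r\prod_{i<l}(a_l-a_i)$, where $r=0$ or $\deg r\le k-l+1$. Adding $r(y')\prod_{i<l}(y_d-a_i(y'))$ to $P$ gives the correct restriction for all $i\le l$. Induction proves the claim.

Fix an inner product on tuples $p$. The pairs $((a_i),p)$ with $(a_i)\in\cG$, $\|p\|=1$ and $p\perp\mathcal V$ form a compact set on which $D$ is positive. Thus $\dist(p,\mathcal V)\le CD(p)$, uniformly on $\cG$.

Now take $R\ge2R_0$, and let $p_i$ be a best approximation to $f$ on $H_i\cap Z^*$, viewed as a polynomial in $y'$. Points of $H_i$ with $|y'|\le R_0$ satisfy $|y|<R$, so $D(p)\le2\epsilon$. Hence there is $P\in\cP_k$ with
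\begin{equation}\label{eq:glued}
|f(y)-P(y)|\le C\epsilon\qquad\text{for }y\in\textstyle\bigcup_iH_i\text{ with }|y|<R.
\end{equation}

\emph{Step 2: extrapolation.} We claim that there are $R_1$ and $C$ such that
\begin{equation}\label{eq:norming}
\sup_{H\cap B(0,d+1)}|P'|\le C\sup_{H\cap(\bigcup_iH_i)\cap B(0,R_1)}|P'|\qquad(P'\in\cP_k)
\end{equation}
for all tuples in $\cG$ and all hyperplanes $H$ that meet $B(0,d+1)$. These configurations form a compact set, so it suffices to prove \eqref{eq:norming} in a neighborhood of each one.

At least $m-1=2k+1$ of the $H_i$ are transversal to $H$, and no three of them have the same intersection with $H$. So they cut out at least $k+1$ distinct hyperplanes of $H$. A polynomial of degree at most $k$ on $H$ that vanishes on all of these is zero. We may therefore choose on them a finite set of points that is unisolvent for such polynomials. By transversality, these points can be moved continuously with the configuration while staying on their intersections. They remain unisolvent, with bounded interpolation constants, under small perturbations. This proves \eqref{eq:norming}.

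Finally, fix $R=2R_0+R_1$. Let $P_H$ be a best approximation to $f$ on $H\cap Z^*$. Applying \eqref{eq:norming} to $P'=P-P_H$ and using \eqref{eq:glued} proves the lemma.
\end{proof}

We can now treat plates of one shape and one accuracy. Put
\[
o_\lambda(x):=\inf\{\osc(f,H\cap B(x,\lambda)):H\text{ is a hyperplane through }x\}.
\]

\begin{proposition}\label{prop:trees}
For every $\eta>0$ there is $C_1=C_1(d,k,\eta)$ with the following property. Let $0<\delta\le\lambda\le1$, $\epsilon\in(0,1]$ and $V=1/(\delta\lambda^{d-1})$. For every $f:\R^d\to[-1,1]$ there is a nonempty family of at most $C_1V^\eta$ trees, each of size at most $C_1V^{1+\eta}$ and depth at most $C_1\log(2V)$, such that:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item if $x\in[0,1]^d$ is in the domain of one of the trees $\tau$, then $|f(x)-\tau(x)|\le C_1(\epsilon+o_\lambda(x))$;
\item the domains cover the set $X$ of points $z\in[0,1]^d$ at which there is a $(\delta,\lambda)$-plate $T_z$ with $\osc(f,T_z)\le\epsilon$.
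\end{enumerate}
\end{proposition}

\begin{proof}
Choose an integer $K\ge8$ with $m^2\le(K/4)^\eta$ and $20K\le(K/4)^{1+\eta}$. Let $R$ be given by Lemma \ref{lem:glue} for $\kappa=K^{-2}$. Divide $[0,1]^d$ into closed dyadic cubes of the largest side $\rho$ with $14d(R+1)\rho\le\lambda$.

Split $X$ into $d$ parts according to which coordinate of the normal of $T_z$ is largest in absolute value. We treat each part separately, so assume that it is the last coordinate. The central hyperplane of $T_z$ is then the graph of an affine function $a_z$ whose partial derivatives are bounded by $1$.

Fix a cube with center $\zeta$. A point $z\in X$ in this cube is a \emph{member} of a cell $(\Omega,a,w)$ if $z'\in\Omega$ and $\|a_z-a\|_\Omega\le w$. Members lie in the region of the cell. Let $\Omega_0$ be the open cube of side $2\rho$ centered at $\zeta'$, and let $w_0=2d\rho$. Every point of $X$ in the cube is a member of the root cell $(\Omega_0,\zeta_d,w_0)$.

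All cells below have $\Omega\subseteq\Omega_0$ and $w\le w_0$. If such a cell has a member, then $|y_d-\zeta_d|\le3w_0$ on its region $Z$, so $\diam Z\le14d\rho$. Consequently
\begin{equation}\label{eq:inside}
Z^*\subseteq B(x,\lambda)\qquad\text{for every }x\in Z.
\end{equation}

We prove the following statement by induction on $j\ge0$. \emph{If $w\le(K/4)^j\delta/2$, there are at most $m^{2j}$ trees, each with at most $3(20K)^j$ leaves and depth at most $20Kj+2$, whose domains cover the members of the cell and which satisfy the bound in \textnormal{(a)} at all points of their domains with $x'\in\Omega$.} A cell without members receives one empty leaf. Otherwise there are three cases, and the first covers $j=0$.

\textbf{Case 1:} $w\le\delta/2$. For any member $z$, we have $|y_d-a_z(y')|\le\delta$ on $Z$. With \eqref{eq:inside} this gives $Z\subseteq T_z$. Use two tests to check that $|x_d-a(x')|\le w$. If this holds, return a best polynomial on $T_z$. The other two leaves are empty.

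\textbf{Case 2:} the functions $a_z$ of some $m$ members are $(w/K^2)$-independent on $\Omega$. By \eqref{eq:inside}, Lemma \ref{lem:glue} applies and gives a polynomial with error at most $C(\epsilon+o_\lambda(x))$ at every $x\in Z$. Use it in the tree of Case 1.

\textbf{Case 3:} neither case applies. Take a $(w/K^2)$-independent sequence of functions $a_z$ of members that cannot be extended. It has fewer than $m$ terms. By \eqref{eq:lines}, the function of every member lies within $w/K^2$ of one of at most $m^2$ lines.

Fix one such line, and write it as $a_*+\R b$, where $a_*$ is the function of a member and $\|b\|_\Omega=w$. Each member $z$ close to this line satisfies
\begin{equation}\label{eq:pencil}
\|a_z-a_*-\theta_zb\|_\Omega\le w/K^2\qquad\text{for some }|\theta_z|\le3.
\end{equation}
With $w'=4w/K$, form the child cells
\[
\big(\Omega\cap\{|b|<w/K\},\,a_*,\,w'\big)\qquad\text{and}\qquad\big(\Omega,\,a_*+(i/K)b,\,w'\big),\quad i\in[-4K:4K-1].
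\]
Send $x$ to the first child if $|b(x')|<w/K$. Otherwise put $\theta(x)=(x_d-a_*(x'))/b(x')$, and send $x$ to child $i=\lfloor K\theta(x)\rfloor$, or to an empty leaf if $i$ is out of range. Once the sign of $b(x')$ is known, each comparison $\theta(x)\ge i/K$ is an affine test. So this routing is a decision tree with at most $16K+5\le20K$ exits.

A member $z$ satisfying \eqref{eq:pencil} is a member of the child to which it is sent. For the first child, $|a_z-a_*|\le w/K^2+3w/K\le w'$ on its base. For the others, $z_d=a_z(z')$ gives $|\theta(z)-\theta_z|\le1/K$. Hence $i$ is in range, and
\[
\|a_z-a_*-(i/K)b\|_\Omega\le w/K^2+2w/K\le w'.
\]
Apply the induction hypothesis to each child. For each $l\le m^{2(j-1)}$, attach to every exit the $l$-th tree of its child, or an empty leaf if there is none. Doing this for every line completes the induction. The constant in (a) does not grow with $j$, since it arises only in Cases 1 and 2.

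For the root cell we can take $(K/4)^j\le C\lambda/\delta$. Finally, locate a cube containing $x$ by a balanced tree, and attach the $l$-th tree of each cube to obtain the $l$-th global tree. There are $O((\lambda/\delta)^\eta)$ global trees, each of size $O(\lambda^{-d}(\lambda/\delta)^{1+\eta})$. Since $V=\lambda^{-d}(\lambda/\delta)$, the stated bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

It suffices to achieve the error bound in $\NN(CW,CL)$ whenever $WL\ge N^{1/2+(d+7)\eta}$, for each $\eta\le1/d$. The theorem then follows by renaming $\eta$.

\emph{Step 1: approximation on a grid.} Let $M$ be any short positive integer and let $G=\{0,1/M,\dots,1\}^d$. Put $V=N^{1+d\eta}$, $I=\lceil1/(d\eta)\rceil$ and
\[
\lambda_i=N^{-i\eta},\qquad\delta_i=1/(V\lambda_i^{d-1})\le\lambda_i\qquad(i\in[0:I]).
\]
Every $(\delta,\lambda)$-plate with $\delta\lambda^{d-1}\ge1/N$ contains a concentric $(\delta_i,\lambda_i)$-plate for some $i$. Indeed, $\lambda\ge N^{-1/d}\ge\lambda_I$. The least $i$ with $\lambda_i\le\lambda$ satisfies $\lambda_i\ge N^{-\eta}\lambda$, and hence $\delta_i\le\delta$.

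For each $i$, apply Proposition \ref{prop:trees} at all accuracies $\epsilon=2^{-j}$, $j\in[0:\lceil A\log N\rceil]$. Let $u_i^+$ be the minimum of all the resulting functions $\tau+C_1\epsilon$, each extended by $1$ outside its domain. Let $u_i^-$ be the maximum of all the functions $\tau-C_1\epsilon$, each extended by $-1$. By (a),
\begin{equation}\label{eq:safe}
u_i^+\ge f-C_1o_{\lambda_i},\qquad u_i^-\le f+C_1o_{\lambda_i}\qquad\text{on }[0,1]^d.
\end{equation}
We combine the scales by successive clipping, in the spirit of Lepski's method \cite{Lep}:
\[
y_{-1}=0,\qquad y_i=\min\{u_i^+,\max\{u_i^-,y_{i-1}\}\}.
\]

Fix $x$, and put $e=e_N(f,x)+N^{-A}$. For some $i_0$ there is a $(\delta_{i_0},\lambda_{i_0})$-plate at $x$ with oscillation at most $\min\{e,1\}$. Thus $o_{\lambda_i}(x)\le e$ for all $i\ge i_0$. By (b), the point $x$ also lies in the domain of a tree with index $i_0$ and accuracy $\epsilon\le2e$. Together with (a) and \eqref{eq:safe}, this shows that both $u_{i_0}^\pm(x)$ lie within $5C_1e$ of $f(x)$. Hence so does $y_{i_0}(x)$. By \eqref{eq:safe}, the later clippings preserve this property, so $|y_I(x)-f(x)|\le5C_1e$.

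There are $J=O(V^\eta\log N)$ trees, each bounded on the cube by (a). Replace each shifted and extended tree by its approximation from Lemma \ref{lem:tree}, with $S\asymp V^{1+\eta}$. This changes $y_I$ by at most $N^{-A}$ on $G$. By Lemma \ref{lem:cost} and $V\le N^2$, we obtain a map $g_0$ on $G$ of cost
\[
O\big(J^2N^\eta V^{(1+\eta)/2}\log^2N\big)=O\big(N^{1/2+(d+7)\eta}\big),
\]
with $|g_0(x)-f(x)|\le C(e_N(f,x)+N^{-A})$ on $G$.

\emph{Step 2: from the grid to the cube.} We use the median device of \cite{Lu,Sie}. Take a power of two $M\asymp N^{A+1}$ with $\sqrt d/M\le N^{-A-1}/2$. Apply Step 1 with $2^dN$ in place of $N$, and let $g_0$ now denote a network that realizes the resulting map. Take $\phi$ from (N2) with $2^\ell=2M$ and $\theta=1/(2d+1)$, and define
\[
r_l(x)=\big(M^{-1}\phi(Mx_j+l\theta)\big)_{j=1}^d,\qquad l\in[0:2d].
\]
For each coordinate, exactly one $l$ puts the fractional part of $Mx_j+l\theta$ in $[1-\theta,1)$. So for at least $d+1$ values of $l$, the point $\widehat x=r_l(x)$ lies in $G$ and satisfies $|\widehat x-x|\le N^{-A-1}/2$.

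Fix such a point $\widehat x$, and let $e$ be as above. Choose a plate $T$ at $x$ with $\delta\lambda^{d-1}\ge1/N$ and a polynomial $P$ with $|f-P|\le\min\{e,1\}$ on $T$. Since $\delta\ge1/N$, the plate $T$ contains a $(\delta/2,\lambda/2)$-plate at $\widehat x$. Thus $e_{2^dN}(f,\widehat x)\le e$. Also $|P|\le2$ on $B(x,1/N)$, so Markov's inequality gives $|\nabla P|\le CN$ there. Therefore $|f(\widehat x)-f(x)|\le2e+CN^{-A}$, and $|g_0(\widehat x)-f(x)|\le Ce$.

Let $g(x)$ be the median of the $2d+1$ numbers $g_0(r_l(x))$. A majority of them lie within $Ce$ of $f(x)$, so $g(x)$ does too. The median is a maximum of minima and hence a fixed network. Lemma \ref{lem:cost} gives the required size. \qed

\subsection{Approximation lower bounds}

We construct many points, each lying on a positive and a negative flat, such that flats of opposite signs belonging to different points stay apart. The construction builds on two ideas from the minimal distance problem. Hunter, Pohoata, Verstra\"ete and Zhang \cite{HPVZ} used tangent lines to parabolas. Pohoata \cite{Poh} carried this out in totally real number fields, where positivity of the trace form excludes incidences and the norm gives separation. Here the parabola is replaced by a saddle, which separates flats from flats, and the slopes are spread over several coordinates as digits.

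\begin{lemma}\label{lem:flats}
Let $q,m\ge1$ be integers and let $\eta>0$. For every $\delta\in(0,1)$ there is a set $X$ of at least $c\,\delta^{-m-2qm/(m+1)+\eta}$ points $x=(u,v,z)\in[-C,C]^{q+q+m}$, with matrices $A_x^\pm\in[-C,C]^{m\times q}$, such that the flats
\[
F_x^+=\{(u+t,v,z+A_x^+t):t\in\R^q\},\qquad F_x^-=\{(u,v+t,z+A_x^-t):t\in\R^q\}
\]
satisfy $\dist(F_x^+,F_y^-)\ge c\delta$ for all distinct $x,y\in X$.
\end{lemma}

\begin{proof}
Fix a totally real number field of degree $D+1$ with $D\ge2/\eta$, for example $\mathbb Q(\cos(2\pi/\ell))$ for a large prime $\ell$. Its embeddings $\iota_0,\dots,\iota_D$ map the ring of integers $\cO$ onto a lattice in $\R^{D+1}$. Choose $b$ so that every open cube of side $b$ contains a lattice point. For $h\ge1$, the set
\[
\cB(h)=\{\alpha\in\cO:|\iota_0\alpha|\le b,\ |\iota_i\alpha|\le bh\text{ for }i\ge1\}
\]
has at least $h^D$ elements. Define $h$ by $\delta=h^{-D(m+1)}$.

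Choose $\theta\in\cO$ with $\iota_0\theta\in[3b,4b]$ and $\iota_i\theta\in[3bh,4bh]$ for $i\ge1$. Put
\[
\psi(\alpha)=\alpha_1+\theta\alpha_2+\dots+\theta^{m-1}\alpha_m\qquad(\alpha\in\cO^m).
\]
The absolute norm of a difference of two elements of $\cB(h)$ is smaller than that of $\theta$. Such a difference is therefore not a nonzero multiple of $\theta$, and so $\psi$ is injective on $\cB(h)^m$. Let $U=\psi(\cB(h)^m)$. Then $|U|\ge h^{Dm}$, and elements of $U$ have size $O(1)$ under $\iota_0$ and $O(h^m)$ under the other embeddings.

For $u\in U^q$, let $A(u)\in\cB(h)^{m\times q}$ be the matrix whose $j$-th column is mapped to $u_j$ by $\psi$. Then $\psi(A(u)t)=u\cdot t$ for $t\in\cO^q$. Hence the integer-valued function
\[
\Phi(u,v,z)=\Tr\big(2\psi(z)-u\cdot u+v\cdot v\big)
\]
satisfies, for $u,v\in U^q$,
\begin{equation}\label{eq:saddle}
\begin{aligned}
\Phi(u+t,v,z+A(u)t)&=\Phi(u,v,z)-\Tr(t\cdot t),\\
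\Phi(u,v+t,z-A(v)t)&=\Phi(u,v,z)+\Tr(t\cdot t).
\end{aligned}
\end{equation}
Since the field is totally real, $\Tr(t\cdot t)>0$ for $t\ne0$.

On $U^q\times U^q\times\cB(h^{m+1})^m$ we have $|\Phi|=O(h^{2m})$. So some level set $X_0$ of $\Phi$ in this product satisfies
\[
|X_0|\gtrsim h^{D(2qm+m(m+1))-2m}\ge\delta^{-m-2qm/(m+1)+\eta}.
\]
Let $X=\iota_0X_0$, with $A_x^+=\iota_0A(u)$ and $A_x^-=-\iota_0A(v)$.

For distinct elements $(u,v,z)$ and $(\bar u,\bar v,\bar z)$ of $X_0$, consider
\[
\Delta=\big(z+A(u)(\bar u-u)\big)-\big(\bar z-A(\bar v)(v-\bar v)\big)\in\cO^m.
\]
Suppose that $\Delta=0$, and evaluate $\Phi$ at $(\bar u,v,z+A(u)(\bar u-u))$ by both identities in \eqref{eq:saddle}. This gives
\[
-\Tr\big((\bar u-u)\cdot(\bar u-u)\big)=\Tr\big((v-\bar v)\cdot(v-\bar v)\big).
\]
Then $u=\bar u$, $v=\bar v$ and $z=\bar z$, a contradiction. So some coordinate of $\Delta$ is a nonzero algebraic integer. Its absolute norm is at least $1$, and its images under $\iota_1,\dots,\iota_D$ are $O(h^{m+1})$. Thus $|\iota_0\Delta|\gtrsim\delta$.

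Let $x,y\in X$ be the images of the two elements. Suppose that points of $F_x^+$ and $F_y^-$, with parameters $t$ and $\bar t$, are at distance $r$. The first two blocks of coordinates give $|t-\iota_0(\bar u-u)|\le r$ and $|\bar t-\iota_0(v-\bar v)|\le r$. The third block then gives $|\iota_0\Delta|\le Cr$. Hence $r\gtrsim\delta$.
\end{proof}

\begin{proposition}\label{prop:shatter}
Let $0<\beta<1/s^\sharp$. For every sufficiently small $\epsilon$ there is a finite set $E\subset[0,1]^d$ with $|E|\ge\epsilon^{-\beta}$ such that every function $E\to\{-\epsilon,\epsilon\}$ extends to a member of $\cR^\Bs(E)$.
\end{proposition}

\begin{proof}
It suffices to find two $(\Bs,\epsilon)$-boxes $T_x^\pm$ at each $x\in E$ such that $T_x^+\cap T_y^-=\emptyset$ for $x\ne y$. Given signs $\omega_x$, we can then set $f=\omega_x\epsilon$ on $T_x^{\omega_x}$ and $f=0$ elsewhere. For $\epsilon'\le\epsilon$, this function is constant on an $(\Bs,\epsilon')$-box at each $x\in E$. For $\epsilon'>\epsilon$, the zero polynomial suffices.

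If $s^\sharp=\tilde s$, take $T_x^+=T_x^-$ to be disjoint axis-parallel boxes. Otherwise let $p,q$ attain the maximum in \eqref{eq:sharp}, and put
\[
m=p-q,\qquad\delta_i=\epsilon^{1/s_i},\qquad\delta=\delta_p/\delta_{p+1}.
\]
Apply Lemma \ref{lem:flats}, and pass to the coordinates $\xi=(u-v,z)\in\R^p$ and $\zeta=u+v\in\R^q$. Append $d-p-q$ coordinates to $\zeta$, which are zero for the points and free on the flats. Each flat is now a graph $\xi-\xi_x=B_x^\pm(\zeta-\zeta_x)$ with $B_x^\pm$ bounded. For a small constant $c_1$, the sets
\[
S_x^\pm=\big\{(\xi,\zeta):\|\zeta-\zeta_x\|_\infty\le c_1,\ \|\xi-\xi_x-B_x^\pm(\zeta-\zeta_x)\|_\infty\le c_1\delta\big\}
\]
lie in a fixed cube and satisfy $S_x^+\cap S_y^-=\emptyset$ for $x\ne y$.

Let $\Gamma$ be a large constant. Multiply the $i$-th coordinate by $\Gamma\delta_i/(c_1\delta)$ for $i\le p$, and by $\Gamma\delta_i/c_1$ for $i>p$. Then $S_x^\pm$ becomes a translate of
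\[
\Gamma\,\Sigma\prod_{i=1}^d[-\delta_i,\delta_i],\qquad\Sigma=\begin{pmatrix}I&B'\\0&I\end{pmatrix}.
\]
The entries of $B'$ are those of $B_x^\pm$ multiplied by factors $\delta_i/(\delta\delta_l)\le1$, where $i\le p<l$. So $\Sigma^{-1}$ is bounded, and the $i$-th smallest singular value of $\Sigma\operatorname{diag}(\delta_1,\dots,\delta_d)$ is at least $c\delta_i$. The image of $S_x^\pm$ therefore contains a concentric ellipsoid with semi-axes at least $c\Gamma\delta_i$. For $\Gamma$ large, it contains a concentric $(\Bs,\epsilon)$-box.

The whole configuration lies in an axis-parallel rectangle of volume $O(\delta^{-p}\epsilon^{1/\tilde s})$, whose sides tend to zero with $\epsilon$. Packing disjoint translates of it into $[0,1]^d$ gives
\[
|E|\gtrsim\epsilon^{-1/\tilde s}\,\delta^{\,p-m-2qm/(m+1)+\eta}=\epsilon^{-1/\tilde s}\,\delta^{-q(m-1)/(m+1)+\eta}.
\]
Since $\delta=\epsilon^{1/s_p-1/s_{p+1}}$ and $\eta$ is arbitrary, the result follows from \eqref{eq:sharp}.
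\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The signs of functions in $\NN(W,L)$ have VC dimension $O(W^2L^2\log(WL))$ \cite{BHLM}. Apply Proposition \ref{prop:shatter} with $\epsilon=(CW^2L^2\log(WL))^{-1/\beta}$ and $C$ large. Some sign pattern on $E$ is then not realized by any network, so the corresponding $f$ has approximation error at least $\epsilon$. Now take $\beta$ close to $1/s^\sharp$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}

The lower bound follows from Proposition \ref{prop:shatter}, applied with $2\epsilon$.

For the upper bound, put $\delta_i=\epsilon^{1/s_i}$, and let $T_1,T_2$ be two $(\Bs,\epsilon)$-boxes at $x\in E$. They contain ellipsoids $\{x+h:\langle A_lh,h\rangle\le1\}$, $l=1,2$, where each $A_l$ has eigenvalues $\delta_i^{-2}$. Their intersection contains
\[
\mathcal E=\{x+h:\langle(A_1+A_2)h,h\rangle\le1\}\subseteq[-1,2]^d.
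\]
By Weyl's inequality, the $j$-th largest eigenvalue of $A_1+A_2$ is at most $2\delta_{\lceil j/2\rceil}^{-2}$. So $\mathcal E$ has volume at least $c\epsilon^{1/s^\flat}$.

For any $P\in\cP_k$, there is an ellipsoid in $\mathcal E$, of volume at least $c'\epsilon^{1/s^\flat}$, on which $|P|\ge\frac12\max_{\mathcal E}|P|$. To see this, map $\mathcal E$ to the unit ball and apply Markov's inequality near a maximum point. Ellipsoids have finite VC dimension. By the theorem of Haussler and Welzl \cite{HW}, there is therefore a set $Y$ of $O(\epsilon^{-1/s^\flat}\log(1/\epsilon))$ points that meets every ellipsoid in $[-1,2]^d$ of volume at least $c'\epsilon^{1/s^\flat}$.

Suppose that $f_1,f_2\in\cR^\Bs(E)$ differ by at most $\epsilon$ on $Y$. At $x\in E$, take their boxes $T_1,T_2$ and best polynomials $P_1,P_2$. Then $|P_1-P_2|\le3\epsilon$ on $Y\cap\mathcal E$, and hence $|P_1-P_2|\le6\epsilon$ on $\mathcal E$. It follows that $|f_1(x)-f_2(x)|\le8\epsilon$. Quantizing the values on $Y$ gives $\mathcal N(8\epsilon,E)\le(3/\epsilon)^{|Y|}$. \qed

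\section{Proofs of learning rates}\label{sec:regproofs}

We use the oracle inequality of Kohler and Langer \cite{KL}, in the form given in \cite[Lemma 6.1]{YF}. Under the assumptions of Section \ref{sec:reg}, with $f$ bounded,
\begin{equation}\label{eq:KL}
\mathbb E\|\widehat f_n-f\|_{L^2(\mu)}^2\le C\,\frac{\log^2n\,\log(\mathcal N_n+1)}n+2\inf_{h\in\cH}\|h-f\|_{L^2(\mu)}^2.
\end{equation}
Here $\mathcal N_n$ is the largest covering number of the truncated class at radius $1/(n\log n)$ in an empirical $L^1$ norm on $n$ points. For $\cH=\NN(W,L)$, the first term is $O(W^2L^2\log(WL)\log^3n/n)$ \cite[Section 6]{YF}.

\begin{proof}[Proof of Theorem \ref{thm:ls}]
The first term in \eqref{eq:KL} is $O(n^{-2\tilde s/(2\tilde s+1)}\log^4n)$. By Corollary \ref{cor:rate}, the second is $O((W_nL_n)^{-4\tilde s+2\eta})=O(n^{-2\tilde s/(2\tilde s+1)+\eta})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
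For the upper bound, let $\cH$ be an $\epsilon$-cover from Theorem \ref{thm:entropy} with $\epsilon=n^{-s^\flat/(2s^\flat+1)}$, and use $\mathcal N_n\le|\cH|$ in \eqref{eq:KL}.

For the lower bound, apply Proposition \ref{prop:shatter} with $\epsilon=n^{-1/(2+\beta)}$, and let $\mu$ be uniform on $E$. Two sign patterns that differ at one point give sample distributions with Kullback--Leibler divergence $2n\epsilon^2/|E|\le2$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator has, for some pattern, an expected fraction at least $c$ of wrong signs. Its risk is then at least $c\epsilon^2=cn^{-2/(2+\beta)}$. Taking $\beta$ close to $1/s^\sharp$ completes the proof.
\end{proof}

\end{document}
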